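# The Ridge Hidden in the Trace Ratio: Two-Class Universal Consistency and a Sharp Comparison with the Ratio Trace for Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminant analysis can be posed as a Trace Ratio problem or as a Ratio Trace problem, and the former has been reported to classify better. We identify a reason. When the target dimension $d$ exceeds $c-1$, where $c$ is the number of classes, the surplus directions of the trace ratio act as a ridge penalty.

Two consequences are proven. First, consider two classes and a bounded kernel whose function space is dense in $L^2$. The kernel trace ratio, with no regularizer, is Bayes consistent for every distribution if the number $k$ of discarded dimensions satisfies $k\to\infty$ and $k/N\to0$, where $N$ is the sample size. For a spline kernel both conditions are necessary, and the unregularized ratio trace is inconsistent.

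Second, we find the limiting nearest-centroid errors of both methods for a fixed number of balanced Gaussian classes with random means and a common well-conditioned covariance, when dimension over sample size tends to $\gamma\ne1$. Consider all such models whose Fisher ratio does not decrease with the noise variance. For $c\le d\le 2(c-1)$, the trace ratio is strictly better on all of them if and only if $|\gamma-1|\le (d+c-1)/(2d)$.

## 1. Introduction

Supervised dimensionality reduction looks for a few directions along which classes are far apart and compact. Linear Discriminant Analysis (LDA) is the basic example, and graph embedding [24] puts many other methods in the same form. The two goals can be combined as a ratio of two traces or as the trace of a matrix ratio. The second choice leads to a generalized eigenvalue problem and is the classical one.

Wang, Yan, Xu, Tang and Huang [22] gave a fast iteration for the first choice and extended it to kernels. On the basis of their experiments, they claimed that it yields better classifiers. The optimization problem is now well understood [10][15], but the claim about classification is not. Ferrandi et al. [8] found data favoring each side and described the statistical picture as incomplete. The claim is also puzzling: for Gaussian classes with known parameters and a common covariance, the ratio trace subspace already attains the Bayes error.

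This paper studies the claim for LDA and kernel LDA. The between-class scatter has rank at most $c-1$, so a $d$-dimensional solution contains $d-c+1$ directions that add only to the denominator. Their variance is a fixed cost, and a fixed cost in the denominator is a ridge. This observation leads to two results.

- **Kernels, arbitrary distributions.** For two classes and any bounded kernel that is dense in $L^2$, the kernel trace ratio of [22] recovers the posterior probability, provided that the number of discarded dimensions tends to infinity and is $o(N)$ (Theorem-1). For a spline kernel these conditions are also necessary, and the ratio trace fails (Theorem-2).
- **Gaussian classes in proportional dimension.** In the random-means model of Section 4, with $c$ and $d\ge c$ fixed, we obtain the exact limiting nearest-centroid error (Theorem-3). For $d\le2(c-1)$ we find exactly the sample sizes at which the trace ratio wins for every noise spectrum, under a monotonicity condition on the Fisher ratio (Theorem-4). With two classes and two features, the dimension must be asymptotically between $N/4$ and $7N/4$. The ratio $1$ is excluded from the model.

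Section 2 states the formulations and the basic lemma. Sections 3 and 4 prove the two results. Section 5 gives extensions and discusses earlier work, and Section 6 concludes.

## 2. The Two Formulations and the Hidden Ridge

Take $N$ vectors from $c$ classes in a Euclidean or Hilbert space, and put $q=c-1$. Let $S_b$, $S_w$ and $S_t=S_b+S_w$ be the between-class, within-class and total scatter matrices, each divided by $N$. As in [22], we work in $\mathcal R=\operatorname{range}(S_t)$, whose dimension we call $p$. The trace ratio problem is

$$\lambda=\max_P\frac{\operatorname{Tr}(PS_b)}{\operatorname{Tr}(PS_t)},\tag{1}$$

where $P=WW^T$ ranges over orthogonal projectors of rank $d$ with range in $\mathcal R$. The maximizers do not change if $S_t$ is replaced by $S_w$ or if either matrix is rescaled. Our results hold for any measurable choice of maximizer.

The ratio trace problem maximizes $\operatorname{Tr}[(W^TS_tW)^{-1}W^TS_bW]$. At most $q$ generalized eigenvalues of $(S_b,S_t)$ are nonzero, and the *ratio trace subspace* is spanned by the leading $q$ generalized eigenvectors in $\mathcal R$. For two classes it is the solution of (1) with $d=1$.

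**Lemma-1.** Let $\tau_1\le\dots\le\tau_p$ be the positive eigenvalues of $S_t$, and let $P$ solve (1). Empty sums are zero.

(a) Every vector $h$ satisfies $h^TS_bh\le\lambda\,[h^TS_th+(\tau_2+\dots+\tau_d)\|h\|^2]$.

(b) $P=UU^T+P'$, where $U$ has $\min(q,d)$ orthonormal columns and $P'$ is a projector with $P'S_b=0$ and $\operatorname{Tr}(P'S_t)\ge\tau_1+\dots+\tau_{d-q}$.

**Proof.** (a) Projecting $h$ onto $\mathcal R$ preserves both quadratic forms and does not increase its norm. So let $h\in\mathcal R$ be a unit vector. By interlacing, the $i$-th smallest eigenvalue of $S_t$ compressed to $\mathcal R\cap h^\perp$ is at most $\tau_{i+1}$. Use $h$ and the lowest $d-1$ eigenvectors of this compression as a competitor in (1).

(b) The space $P\operatorname{range}(S_b)$ has dimension at most $\min(q,d)$. Let $U$ span a subspace of $\operatorname{range}(P)$ that contains it. Then $P'S_b=P'PS_b=0$, and the trace bound is Ky Fan's inequality. ∎

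For two classes, the lemma places $\lambda$ between the optimal values of two ridge-regularized Fisher quotients, with ridges $\tau_2+\dots+\tau_d$ and $\tau_1+\dots+\tau_{d-1}$. The target dimension is therefore a regularization parameter.

## 3. Consistency of the Kernel Trace Ratio

### 3.1. Setting

Let $(X_i,Y_i)$, $i\le N$, and a test pair $(X,Y)$ be i.i.d., with class probabilities $\pi_j>0$. Let $\phi$ be a bounded measurable map into a separable Hilbert space. Assume that the functions $\langle h,\phi(\cdot)\rangle+h_0$ are dense in $L^2$ of the law of $X$. The Gaussian kernel used in [22] satisfies this for every law on $\mathbb R^m$ [19].

Write $\hat E$ for the training average, $\bar\phi=\hat E\phi$, and $o_P(1)$ for terms that tend to zero in probability. Solve (1) for the vectors $\phi(X_i)$ with

$$d=\max(p-k,\,1),\tag{2}$$

where $k=k_N\ge0$ is a deterministic integer. Let $T_j$ be the sum of all eigenvalues of $S_t$ except the $j$ largest. Then

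$$\tau_2+\dots+\tau_d\le T_k,\qquad \tau_1+\dots+\tau_{d-q}=T_{k+q}.\tag{3}$$

The learned embedding, scaled so that $\hat E\|Z\|^2=1$, is

$$Z(x)=aP(\phi(x)-\bar\phi),\qquad a=\operatorname{Tr}(PS_t)^{-1/2}.$$

If $S_t=0$, put $Z=0$. For two classes, code the labels as $y=\pm1$ and classify by the sign of

$$\hat f(x)=\hat Ey+\langle\hat E[yZ],Z(x)\rangle.\tag{4}$$

With equal class sizes this is the nearest-centroid rule in the embedding. Let $\hat v\le1$ be the empirical variance of $y$. The vector $\mu=\hat E[y(\phi-\bar\phi)]$ satisfies $\mu\mu^T=\hat vS_b$, so

$$\|\hat E[yZ]\|^2=\lambda\hat v.\tag{5}$$

To describe the limit, put $\tilde Y=(\mathbf 1\{Y=j\}/\sqrt{\pi_j})_{j\le c}$ and $\eta(X)=E[\tilde Y\mid X]-E\tilde Y$. Let $\theta_1\ge\theta_2\ge\dots$ be the eigenvalues of $E[\eta\eta^T]$, with orthonormal eigenvectors $e_l$. Then

$$\eta=\sum_{\theta_l>0}\sqrt{\theta_l}\,\psi_le_l,$$

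where the *canonical variates* $\psi_l$ are centered and orthonormal in $L^2$. For two classes $\theta_2=0$. If also $\theta_1>0$, then $\psi_1$ is $E[y\mid X]$ standardized, up to sign.

### 3.2. Proof of convergence

The hidden ridge depends on the data and may be far smaller than $1/N$, so the usual norm-based bounds do not apply. We use sample compression [14] instead.

**Lemma-2.** Let $K=o(N)$. Let $A(x)$ be a sample-dependent, vector-valued affine function of $\phi(x)$ whose linear part has norm at most $L$. If $L^2T_K=o_P(1)$, then for each $s>0$,

$$\Pr(\|A(X)\|>2s\mid\text{sample})\le 8\,\hat E\|A\|^2/s^2+o_P(1).$$

**Proof.** Guruswami and Sinop [11] proved the following. For $n\ge j$, some $n$ columns of any matrix span a space whose squared Frobenius projection error is at most $(n+1)/(n+1-j)$ times the error of the best rank-$j$ approximation.

The span of $\bar\phi$ and the leading $K$ eigenvectors of $S_t$ has mean squared error at most $T_K$. Take $j=K+1$ and $n=2K+1$. We obtain a set $I$ of $n$ indices with $\hat E\|\phi-\Pi_I\phi\|^2\le2T_K$, where $\Pi_I$ projects onto the span of $\{\phi(X_i):i\in I\}$.

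For a fixed $I$, consider all sets of the forms

$$\{x:\|\phi(x)-\Pi_I\phi(x)\|>u\},\qquad\{x:|\langle h,\Pi_I\phi(x)\rangle+h_0|>u\}.$$

This family depends only on the points in $I$ and has VC dimension $O(n)$, so its shatter coefficient is $e^{o(N)}$. Apply the VC inequality [6] to the other $N-n$ points. Some frequency differs from its probability by more than $\epsilon$ with probability at most $e^{o(N)-(N-n)\epsilon^2/32}$. There are only $e^{o(N)}$ choices of $I$. Hence probabilities and training frequencies agree up to $o_P(1)$, uniformly over all $I$ and all these sets.

Let $A^\circ$ be $A$ with $\phi$ replaced by $\Pi_I\phi$. Then $\|A-A^\circ\|\le L\|\phi-\Pi_I\phi\|$, and Markov's inequality on the sample gives

$$\Pr(\|A(X)-A^\circ(X)\|>s\mid\text{sample})\le 2L^2T_K/s^2+o_P(1)=o_P(1).$$

Let $\xi$ be an independent standard Gaussian vector in the finite-dimensional span of the values of $A^\circ$. If $\|v\|>s$, then $|\langle\xi,v\rangle|>s$ with probability at least $1/4$. Therefore

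$$\tfrac14\Pr(\|A^\circ(X)\|>s\mid\text{sample})\le E_\xi\hat E\,\mathbf 1\{|\langle\xi,A^\circ\rangle|>s\}+o_P(1)\le\hat E\|A^\circ\|^2/s^2+o_P(1).$$

Finally, $\hat E\|A^\circ\|^2\le2\hat E\|A\|^2+o_P(1)$. ∎

**Theorem-1.** In the setting of Section 3.1, suppose that $k\to\infty$ and $k/N\to0$.

(a) If $\theta_1>\theta_2$, there are sample-dependent unit vectors $b_N$ such that $\|Z(X)-\psi_1(X)b_N\|\to0$ in probability.

(b) For two classes and every distribution, $\hat f(X)\to E[y\mid X]$ in probability. The error probability of rule (4) tends to the Bayes error.

**Proof.** *Step 1: a lower bound on $\lambda$.* Let $\Pi_k$ project onto the first $k$ vectors of a fixed orthonormal basis. Then $T_k\le\hat E\|\phi-\Pi_k\phi\|^2$, and the expectation of the right side tends to zero. So $T_k=o_P(1)$.

Fix $h$ such that $g=\langle h,\phi\rangle$ is not constant. Lemma-1(a), (3) and the law of large numbers give

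$$\lambda\ge\|\operatorname{Cov}(g,\eta)\|^2/\operatorname{Var}g-o_P(1).$$

If $\theta_1>0$, let $g$ approach $\psi_1$ in $L^2$ up to an additive constant. This yields $\lambda\ge\theta_1-o_P(1)$.

*Step 2: the solution does not fit the label noise.* Put $\epsilon=\tilde Y-E[\tilde Y\mid X]$ and $M_\epsilon=\hat E[(\phi-\bar\phi)\epsilon^T]$. Let $B=S_t+T_{k+q}I$ on $\mathcal R$. This operator does not depend on the labels. Given the $X_i$, the $\epsilon_i$ are independent, centered and bounded. Thus, for a constant $C$,

$$E[\operatorname{Tr}(M_\epsilon^TB^{-1}M_\epsilon)\mid X_1,\dots,X_N]\le\frac CN\operatorname{Tr}(B^{-1}S_t)\le\frac{C(k+q+1)}N.$$

In the last trace, the leading $k+q$ eigenvalues contribute at most $1$ each, and the others at most $1$ in total.

Take $U$ and $P'$ from Lemma-1(b). By (3), each column $u$ of $U$ satisfies $a^2u^TBu\le a^2\operatorname{Tr}(PS_t)=1$. Cauchy–Schwarz then gives $aU^TM_\epsilon=o_P(1)$.

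Let $M=\hat E[(\phi-\bar\phi)\tilde Y^T]$ and $F=aU^T(\phi-\bar\phi)$. Since the class frequencies converge, the quadratic forms $S_b$ and $MM^T$ agree up to a factor $1+o_P(1)$. Hence

$$\lambda=a^2\operatorname{Tr}(U^TS_bU)=\|\hat E[F\eta^T]\|_F^2+o_P(1)=\sum_l\theta_l\|\beta_l\|^2+o_P(1),\tag{6}$$

where $\beta_l=\hat E[F\psi_l]$.

*Step 3: convergence on the sample.* Assume $\theta_1>\theta_2$. The empirical Gram matrix of the $\psi_l$ tends to the identity, so Bessel's inequality gives

$$\sum_l\|\beta_l\|^2\le\hat E\|F\|^2+o_P(1)=1-a^2\operatorname{Tr}(P'S_t)+o_P(1).$$

Together with (6) and Step 1, this forces

$$\|\beta_1\|=1+o_P(1),\qquad a^2T_{k+q}\le a^2\operatorname{Tr}(P'S_t)=o_P(1).$$

With $b_N=U\beta_1/\|\beta_1\|$ we obtain

$$\hat E\|Z-\psi_1b_N\|^2=1-2\|\beta_1\|+\hat E\psi_1^2=o_P(1).$$

*Step 4: convergence at the test point.* Fix $\delta>0$ and $g=\langle h,\phi\rangle+h_0$ with $E(g-\psi_1)^2\le\delta^2$. Apply Lemma-2 to $A=Z-gb_N$, with $K=k+q$ and $L=a+\|h\|$. Steps 1 and 3 give $L^2T_K=o_P(1)$ and $\hat E\|A\|^2\le2\delta^2+o_P(1)$. Also $\Pr(|g-\psi_1|>s)\le\delta^2/s^2$. Thus

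$$\limsup\Pr(\|Z(X)-\psi_1(X)b_N\|>3s)\le17\delta^2/s^2.$$

Letting $\delta\to0$ proves (a).

*Step 5: two classes.* If $\theta_1>0$, Step 3 gives $\hat E[yZ]=E[y\psi_1]b_N+o_P(1)$. By (a), $\hat f(X)\to Ey+E[y\psi_1]\psi_1(X)=E[y\mid X]$.

If $\theta_1=0$, then (6) gives $\lambda=o_P(1)$. By (5), the function $\hat f-\hat Ey$ has empirical mean square at most $\lambda$, and its linear part has norm at most $a\sqrt\lambda$. Since $a^2T_{k+q}\le1$, Lemma-2 gives $\hat f(X)\to Ey=E[y\mid X]$.

The excess error is the expectation of $|E[y\mid X]|$ on the event that the two signs differ, and so it tends to zero. ∎

**Remarks.** For two classes with $\theta_1>0$, the distance $\|Z(X)-Z(X')\|$ between test points tends to a multiple of the difference of their posterior probabilities. This is the ideal distance of Short and Fukunaga [17]. For more classes, part (a) is a warning: when $\theta_1$ is simple, the embedding collapses to a line, however large $d$ is. Applying (b) to each class against the rest estimates all posteriors, and so gives a consistent rule for any $c$.

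### 3.3. Proof that the conditions are necessary

Take the spline kernel $1+\min(x,x')$ on $[0,1]$, with $\phi(x)=(1,\mathbf 1_{[0,x]})\in\mathbb R\oplus L^2[0,1]$. It satisfies the density assumption for every law, and $\|\phi(x)-\phi(x')\|^2=|x-x'|$. A function $h$ is represented, up to a constant, by a vector of squared norm $\int h'^2$. Since $P$ has range in $\mathcal R$, the function $\hat f$ is linear between consecutive sample points and constant outside their range.

**Theorem-2.** For this kernel and two classes, rule (4) with the choice (2) is Bayes consistent for every distribution if and only if $k\to\infty$ and $k/N\to0$. With the ratio trace direction, rule (4) is inconsistent for every distribution in which $X$ has no atoms and $\Pr(0<|E[y\mid X]|<1)>0$.

**Proof.** Sufficiency is Theorem-1. For necessity we pass to a subsequence on which one condition fails.

*Case 1: $k\le K$ for a constant $K$.* Let $X$ be uniform, and let $y=1$ exactly when $X\le\epsilon$. The covariance operator of $\phi(X)$ has infinite rank. Hence $\operatorname{Tr}(PS_t)\ge T_K\ge c_K-o_P(1)$, where $c_K>0$ does not depend on $\epsilon$. Also $\|\phi-\bar\phi\|\le1$ and $\|\mu\|\le\hat E(y+1)=2\epsilon+o_P(1)$. Thus

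$$\sup\hat f\le-1+2\epsilon+2\epsilon/c_K+o_P(1).$$

For small $\epsilon$ the rule always predicts $-1$, with probability tending to one. Its error tends to $\epsilon$, while the Bayes error is zero.

*Case 2: $k\ge\delta N$ for some $\delta\in(0,1]$.* Put $u=e^{-2/\delta}/40$ and $\ell_j=4^{-j^2}$. Let $X=\sum_{j\ge1}\xi_j\ell_j$ with independent fair bits $\xi_j$. Let $y$ be independent of $X$ with mean $u/2$. Fixing the first $J$ bits defines a *cell* of level $J$. Such cells have probability $2^{-J}$, diameter at most $2\ell_{J+1}$, and mutual distance at least $\ell_J/2$. The statements below hold with probability tending to one.

Choose $J$ with $\delta N/2<2^J\le\delta N$. Projecting onto the span of one feature vector per cell shows that $T_k\le2\ell_{J+1}$. On each cell, let $h$ be the average of $y_i-\hat Ey$ over the sample points in it, or $0$ if there are none. Extend $h$ linearly across the gaps and constantly beyond the last cell. Then $\int h'^2\le32\cdot2^J/\ell_J$, so $T_k\int h'^2\to0$.

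By the bounded differences inequality, at least a fraction $e^{-2/\delta}-o_P(1)$ of the points are alone in their cells. Hence $\hat Eh=0$ and $\hat E[yh]=\hat Eh^2\ge e^{-2/\delta}/4$. Put $g=\hat f-\hat Ey$. Equation (5) and Lemma-1(a) give

$$\hat E[yg]=\lambda\hat v\ge\frac{(\hat E[yh])^2}{\hat Eh^2+o(1)}\ge8u.$$

Since $\hat Eg=0$, the negative part of $g$ has empirical mean at least $4u$. Since $\hat Eg^2\le1$, Cauchy–Schwarz shows that $g<-2u$ at no fewer than $4u^2N$ sample points. At these points $\hat f<-u$.

Now choose $J'$ with $N/u^2\le2^{J'}<2N/u^2$. At most $2u^2N$ sample points share their cell of level $J'$ with another. We have $|\hat f(X_i)|\le1+\sqrt N$ for all $i$. So, on the cell of a point that is alone, $\hat f$ varies by $O(\sqrt N\,\ell_{J'+1}/\ell_{J'})=o(1)$.

Thus $\hat f<0$ on at least $2u^2N$ cells, which have total probability at least $u^4$. The Bayes rule always predicts $+1$, so the excess error is at least $u^5/2$.

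*The ratio trace.* For distinct $X_i$ the feature vectors are linearly independent. Hence some $w\in\mathcal R$ satisfies $\langle w,\phi(X_i)-\bar\phi\rangle=y_i-\hat Ey$ for all $i$. It has no within-class scatter, so it is the ratio trace direction. Then $\hat f$ is the piecewise linear interpolant of the labels, and its sign is the nearest-neighbor rule in $x$.

With $f=E[y\mid X]$, the error of that rule tends to $E[1-f^2]/2$ [6]. The Bayes error is $E[1-|f|]/2$, which is smaller under the stated condition. ∎

## 4. Exact Comparison for Gaussian Classes

### 4.1. Model and tools

Fix $c\ge2$ and $d\ge c$. There are $N/c$ training points per class in $\mathbb R^m$, and $m/N\to\gamma\in(0,\infty)\setminus\{1\}$. The class means $\mu_j$ are independent $\mathcal N(0,\Gamma/m)$, and points of class $j$ are $\mathcal N(\mu_j,\Sigma)$. The test class is uniform.

The eigenvalues of $\Sigma$ and $\Gamma$ lie in a fixed compact subset of $(0,\infty)$. The two matrices need not commute. Let $(\sigma_i,u_i)$ be the eigenpairs of $\Sigma$, and let $g_i=u_i^T\Gamma u_i/\sigma_i$ be the scaled Fisher ratio along $u_i$. We assume

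$$\frac1m\sum_i\delta_{\sigma_i}\to H,\qquad\frac1m\sum_ig_i\delta_{\sigma_i}\to G,\qquad\min_i\sigma_i\to\sigma_*=\min\operatorname{supp}H.$$

Call the model **aligned** if $dG/dH$ is nondecreasing. This says that directions of low variance are not the more discriminative ones, which is the usual premise of PCA preprocessing. It holds for every $\Sigma$ when $\Gamma$ is a multiple of $\Sigma$.

For $\kappa>-\sigma_*$, put

$$t_\kappa(\sigma)=\frac{\sigma}{\sigma+\kappa},\qquad z(\kappa)=\kappa-\gamma\kappa\int t_\kappa\,dH,\qquad z'(\kappa)=1-\gamma\int t_\kappa^2\,dH.$$

The function $z$ is strictly convex. Let $s_*=-\inf z>0$, and let $\kappa_0$ be the largest zero of $z$. Then $z'(\kappa_0)>0$, with $\kappa_0=0$ if $\gamma<1$ and $\kappa_0>0$ if $\gamma>1$.

The matrix $S=NS_w/(N-c)$ is a normalized Wishart matrix with mean $\Sigma$. We use two known facts about it. All random limits in this section are in probability.

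**(F1)** [2, Section 3.3] Let $r>0$ and $R=(S+rI)^{-1}$, and let $\kappa>\kappa_0$ solve $z(\kappa)=r$. For $(A,Q)=(\Gamma,G)$ or $(\Sigma,H)$,

$$\frac{\operatorname{Tr}(AR)}m\to\frac\kappa r\int t_\kappa\,dQ,\qquad\frac{\operatorname{Tr}(AR\Sigma R)}m\to\frac{\kappa^2}{r^2z'(\kappa)}\int t_\kappa^2\,dQ.$$

**(F2)** [3, Chapters 5–6][18] The norm of $S$ stays bounded. For each fixed $i$, its $i$-th smallest positive eigenvalue tends to $s_*$.

Take a $c\times q$ matrix whose columns are orthonormal and orthogonal to the all-ones vector. Its rows $h_j^T$ satisfy $h_j^Th_l=\delta_{jl}-1/c$. Let $\bar x_j$ be the class centroids, $\bar x$ their mean, and $M=\sum_j\bar x_jh_j^T$. Then $\bar x_j-\bar x=Mh_j$ and $S_b=MM^T/c$.

The columns of $M$ are independent $\mathcal N(0,C/m)$, where $C=\Gamma+(cm/N)\Sigma$. The matrix $S$ is independent of the means and centroids. So, for any matrix $A$ of bounded norm that depends only on $S$, concentration of Gaussian quadratic forms gives

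$$M^TAM=\frac{\operatorname{Tr}(AC)}mI+o_P(1),\quad M^TA\mu_l=\frac{\operatorname{Tr}(A\Gamma)}mh_l+o_P(1),\quad M^TA\bar x=o_P(1).\tag{7}$$

### 4.2. Proof of the limiting error

**Lemma-3.** Put $r=s_*(d-q)/q$ and $R=(S+rI)^{-1}$. The solution of (1) satisfies $PM=\zeta RM+o_P(1)$, where the scalar $\zeta$ is bounded away from $0$ and $\infty$.

**Proof.** The projector $P$ maximizes $\Psi(P)=\operatorname{Tr}(PMM^T)/\operatorname{Tr}(PS)$. The denominator is positive, because the null space of $S$ meets $\mathcal R$ in dimension at most $q<d$. By (7) and (F1), $M^TRM\to fI$ for some $f>0$.

We first build a competitor. Let $U_0$ be an orthonormal basis of $\operatorname{range}(RM)\subset\mathcal R$. Then

$$\|M^TU_0\|_F^2=(f+o_P(1))\operatorname{Tr}(U_0^TR^{-1}U_0).$$

The eigenvectors for the $d$ smallest positive eigenvalues of $S$ span a space that contains $d-q$ orthonormal vectors orthogonal to $U_0$. By (F2), their total variance is at most $qr+o_P(1)$. Adding them to $U_0$ gives a denominator of at most $\operatorname{Tr}(U_0^TR^{-1}U_0)+o_P(1)$. Hence $\Psi(P)\ge f-o_P(1)$.

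Next write $P=UU^T+P'$ as in Lemma-1(b), so that $P'M=0$. Let $S'$ be the compression of $S$ to the orthogonal complement of $\operatorname{range}(M)$. The intersection of $\mathcal R$ with that complement is $\operatorname{range}(S')$, so $\operatorname{range}(P')\subset\operatorname{range}(S')$.

Given $M$, the matrix $S'$ is again normalized Wishart. By interlacing, its population covariance has the same limits $H$ and $\sigma_*$. Thus (F2) applies to $S'$ and gives $\operatorname{Tr}(P'S)\ge qr-o_P(1)$. Combining this with the bound on $\Psi(P)$,

$$\|M^TU\|_F^2\ge(f-o_P(1))\|R^{-1/2}U\|_F^2.$$

Let $\Pi$ project onto $\operatorname{range}(R^{1/2}M)$. The left side is at most $(f+o_P(1))\|\Pi R^{-1/2}U\|_F^2$. Therefore $(I-\Pi)R^{-1/2}U=o_P(1)$, and the columns of $U$ lie within $o_P(1)$ of $\operatorname{range}(RM)$. Both spaces have dimension $q$, so $UU^T=U_0U_0^T+o_P(1)$. Finally,

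$$PM=UU^TM=RM(M^TR^2M)^{-1}M^TRM+o_P(1).$$

By (7), the claim holds with $\zeta=\operatorname{Tr}(CR)/\operatorname{Tr}(CR^2)$. ∎

For independent standard normal variables $\xi_j$, define

$$\mathcal E_c(\Delta)=\Pr\Big(\Delta+\xi_1<\max_{2\le j\le c}\xi_j\Big),\qquad\Delta(\kappa)^2=\frac{z'(\kappa)\,(\int t_\kappa\,dG)^2}{\int t_\kappa^2\,dG+c\gamma\int t_\kappa^2\,dH},\tag{8}$$

with $\Delta(\kappa)>0$. On $[0,\infty)$, the function $\mathcal E_c$ decreases strictly from $1-1/c$ to $0$.

**Theorem-3.** In the model of Section 4.1, aligned or not, let $\kappa_d>\kappa_0$ solve

$$z(\kappa_d)=\frac{d-c+1}{c-1}\,s_*.$$

The test error of the rule $\arg\min_j\|P(x-\bar x_j)\|$ tends to $\mathcal E_c(\Delta(\kappa_d))$ for the trace ratio projector. It tends to $\mathcal E_c(\Delta(\kappa_0))$ for the projector onto the ratio trace subspace. No classifier of the ratio trace features has a smaller limiting error than $\mathcal E_c(\Delta(\kappa_0))$, even if it knows the $\mu_j$ and $\Sigma$.

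**Proof.** The rule maximizes

$$h_j^TM^TP(x-\bar x)-\tfrac12h_j^TM^TPMh_j.$$

By Lemma-3 and (7), the second term is asymptotically the same for all $j$. Let $\alpha=\lim\operatorname{Tr}(\Gamma R)/m$ and $\beta=\lim\operatorname{Tr}(CR\Sigma R)/m$. For a test point of class $l$, (7) shows that the conditional law of $M^TR(x-\bar x)$ tends to $\mathcal N(\alpha h_l,\beta I)$.

Up to a common shift and scale, the limiting scores are therefore $\alpha\delta_{jl}+\sqrt\beta\,\xi_j$. By (F1), $\alpha^2/\beta=\Delta(\kappa_d)^2$.

The ratio trace subspace is $\operatorname{range}(R_0M)$. Here $R_0=S^{-1}$ if $\gamma<1$, and $R_0$ projects onto the null space of $S$ if $\gamma>1$. By (7), the projector onto this subspace satisfies the conclusion of Lemma-3 with $R_0$ in place of $R$.

By (F2), $R_0$ is within $O(r)$ of $(S+rI)^{-1}$ in the first case and of $r(S+rI)^{-1}$ in the second, uniformly in $m$. We may therefore let $r\downarrow0$ in (F1), which gives $\alpha^2/\beta=\Delta(\kappa_0)^2$. The features $M^TR_0x$ have limiting class laws $\mathcal N(\alpha h_l,\beta I)$, and the Bayes error for these laws is $\mathcal E_c(\alpha/\sqrt\beta)$. ∎

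### 4.3. Proof of the sharp window

Put $\rho=q/d$. A ridge can hurt when it is large compared with some eigenvalues of $\Sigma$. The next lemma uses the fact that the hidden ridge is tied to the bottom of the spectrum.

**Lemma-4.** In an aligned model, $\Delta(\kappa_d)>\Delta(\kappa_0)$ in each of the following cases:

- (I) $\rho\ge1/2$ and $|\gamma-1|\le(1+\rho)/2$;
- (II) $\rho<1/2$ and $|\gamma-1|\le\rho$.

**Proof.** Write $t=t_{\kappa_0}$ and $\tilde t=t_{\kappa_d}$. The ratio $w=\tilde t/t$ is less than $1$ and increases with $\sigma$. For $Q\in\{G,H\}$, put

$$D_Q=1-\frac{\int\tilde t\,dQ}{\int t\,dQ},\qquad B_Q=\frac{\int\tilde t^2dQ}{\int t^2dQ}.$$

The number $D_Q\in(0,1)$ is the mean of $1-w$ under the probability proportional to $t\,dQ$. Alignment and Chebyshev's inequality for monotone functions give $D_G\le D_H$. We will find $L>0$ such that

$$\frac{z'(\kappa_d)}{z'(\kappa_0)}>1+LD_H,\tag{9}$$

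$$B_Q\le(1+LD_Q)(1-D_Q)^2\quad\text{for }Q=G,H.\tag{10}$$

These inequalities suffice. By (10), both $B_G$ and $B_H$ are at most $(1+LD_H)(1-D_G)^2$. By (8), the ratio $\Delta(\kappa_d)^2/\Delta(\kappa_0)^2$ is the left side of (9), times $(1-D_G)^2$, divided by a convex combination of $B_G$ and $B_H$. So it exceeds $1$.

*The case $\gamma<1$.* Here $t=1$. The tangent to $z$ at $0$ gives $s_*\le z'(0)\sigma_*$ and $z(\kappa_d)>z'(0)\kappa_d$. Hence $\kappa_d<(1/\rho-1)\sigma_*$, and $w>\rho$ on the support of $H$. Integrating $1-w^2>(1+\rho)(1-w)$ gives

$$B_Q<1-(1+\rho)D_Q=(1-D_Q)^2+D_Q(1-D_Q-\rho).$$

We have $z'(\kappa_d)/z'(0)=1+\gamma(1-B_H)/(1-\gamma)$. Thus (9) holds with $L=\gamma(1+\rho)/(1-\gamma)$.

For (10), it is enough that $(v-\rho)/v^2\le L$ for $0<v\le1$, applied with $v=1-D_Q$. This function of $v$ increases up to $v=2\rho$ and then decreases. In case (I) it is at most $1-\rho$, and $\gamma\ge(1-\rho)/2$ gives $L\ge1-\rho$. In case (II) it is at most $1/(4\rho)$, while $L\ge(1-\rho^2)/\rho>1/(4\rho)$.

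*The case $\gamma>1$.* Put $\delta=\gamma-1$ and $\omega=\kappa_0/\kappa_d$. The function $z$ is positive on $(-\sigma_*,0)$, so its tangent at $\kappa_0$ gives $s_*\le z'(\kappa_0)\kappa_0$. The same tangent gives $z(\kappa_d)\ge z'(\kappa_0)(\kappa_d-\kappa_0)$. Hence $\rho\le\omega<1$. Direct substitution shows that

$$w=\frac{\omega}{1-(1-\omega)t}>\omega,\qquad t-\tilde t=(1-t)\,\frac{(1-\omega)t}{1-(1-\omega)t}.\tag{11}$$

Rescale each $Q$ so that $\int t\,dQ=1$, and call its total mass $1+\delta_Q$. Since $z(\kappa_0)=0$, the rescaled $H$ is $\gamma H$, and $\delta_H=\delta$. Alignment gives $0<\delta_G\le\delta$. Put $E_Q=\int(t^2-\tilde t^2)\,dQ$ and $L=(1+\omega)/\delta$.

For the rescaled $Q=H$, we have $z'(\kappa_0)=\int t(1-t)\,dQ$ and $z'(\kappa_d)=z'(\kappa_0)+E_H$. The last fraction in (11) increases with $t$, and the measure $(1-t)\,dQ$ has mass $\delta$. Chebyshev's inequality for this measure yields

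$$E_H>(1+\omega)\int t(t-\tilde t)\,dQ\ge\frac{1+\omega}\delta\,z'(\kappa_0)D_H.$$

This is (9).

For (10), note that

$$\frac{1-w}{1+w}=1-\frac{2\omega}{1+\omega-(1-\omega)t}$$

is concave in $t$. Cauchy–Schwarz and Jensen's inequality give

$$D_Q^2\le E_Q\int\frac{1-w}{1+w}\,dQ\le E_Q\,\frac{(1-\omega)\delta_Q(1+\delta_Q)}{2\omega+(1+\omega)\delta_Q}.\tag{12}$$

Also $B_Q\le1-E_Q$, because $\int t^2dQ\le1$.

In case (I), $\omega\ge1/2$ and $\delta_Q\le\delta\le(1+\omega)/2$. Thus $L\ge2$ and $(1-\omega)\delta_Q\le3/8$. It follows that

$$3(1-\omega)\delta_Q\le(1+\omega)\delta_Q,\qquad3(1-\omega)\delta_Q^2\le9(1+\omega)/16\le2\omega.$$

So the last fraction in (12) is at most $1/3$, and $B_Q\le1-3D_Q^2\le(1+2D_Q)(1-D_Q)^2$.

In case (II), $L\ge3$ and $\delta_Q\le\omega$. The numerator of that fraction is then at most $\omega$, so the fraction is at most $1/2$. Hence $B_Q\le1-2D_Q^2\le(1+3D_Q)(1-D_Q)^2$, where the last difference equals $D_Q(1-3D_Q+3D_Q^2)>0$. ∎

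**Theorem-4.** In the model of Section 4.1, let $c\le d\le2(c-1)$. The trace ratio has a strictly smaller limiting nearest-centroid error than the ratio trace in every aligned model if and only if

$$|\gamma-1|\le\frac{d+c-1}{2d}.\tag{13}$$

For any $d\ge c$, if (13) fails, the trace ratio is strictly worse in some model with $\Gamma=\Sigma$. For $d>2(c-1)$, it is strictly better in every aligned model when $|\gamma-1|\le(c-1)/d$.

**Proof.** The right side of (13) is $(1+\rho)/2$. The positive statements follow from Theorem-3 and Lemma-4.

Suppose that (13) fails. Take $\Gamma=\Sigma$. Let $\gamma H$ have mass $A>0$ at $1$ and mass $B=\gamma-A\in(0,1)$ at $\Lambda$. As $\Lambda\to\infty$, the function $z$ converges locally uniformly, with its derivative, to

$$(1-B)\kappa-\frac{A\kappa}{1+\kappa}.$$

This limit is strictly convex and tends to infinity at both ends of $(-1,\infty)$. So $s_*$, $\kappa_0$ and $\kappa_d$ converge, and it suffices to prove a strict inequality at $\Lambda=\infty$.

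There $s_*=(\sqrt A-\sqrt{1-B})^2$. In terms of $t=1/(1+\kappa)$, the quantity $\Delta^2$ is proportional to

$$J(t)=\frac{(1-B-At^2)(B+At)^2}{B+At^2}.$$

The ratio trace has $t=t_0=\min(1,(1-B)/A)$. The trace ratio has $t=wt_0$, where $w\in(0,1)$ is determined by

$$(1-t)(1-B-At)/t=(1/\rho-1)s_*.$$

Take $A=\epsilon$ if $\gamma<1$, and $B=1-\epsilon$ if $\gamma>1$. In both cases the last equation gives $w\to\rho$ as $\epsilon\to0$. Uniformly in $w\in[0,1]$,

$$\log\frac{J(wt_0)}{J(t_0)}=\begin{cases}\epsilon(1-w)\Big[\dfrac{1+w}{1-\gamma}-\dfrac{1-w}\gamma\Big]+O(\epsilon^2),&\gamma<1,\\[3mm]\epsilon(1-w)\Big[\dfrac{1+w}{\gamma-1}-2\Big]+O(\epsilon^2),&\gamma>1.\end{cases}$$

Each bracket is negative exactly when $|\gamma-1|>(1+w)/2$. Choose $\epsilon$ small, and then $\Lambda$ large. ∎

The window is widest at $d=c$. Thus some fixed $d\ge c$ wins in all aligned models exactly when $|\gamma-1|\le1-1/(2c)$.

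Alignment cannot be dropped for any $\gamma$. In the examples above, let $G$ have small total mass, almost all of it at the eigenvalue $1$. Then (8) gives a ratio $\Delta(\kappa_d)^2/\Delta(\kappa_0)^2$ arbitrarily close to $\rho^2<1$.

## 5. Extension and Discussion

### 5.1. The size of the gain

**Corollary-1.** In the model of Section 4.1, fix $H$, $G$, $c$ and $d$. As $\gamma\to1$,

$$\Delta(\kappa_d)^2/\Delta(\kappa_0)^2\to\sqrt{d/(c-1)}.$$

**Proof.** We have $z(\kappa)=(1-\gamma)\kappa+\gamma\kappa^2\int(\sigma+\kappa)^{-1}dH$. Put $\kappa=|1-\gamma|u$ and $b=\int\sigma^{-1}dH$. On either side of $\gamma=1$, the convex function $z/(1-\gamma)^2$ converges locally uniformly, with its derivative, to $z_0(u)=\pm u+bu^2$.

The minimum of $z_0$ is $-1/(4b)$, and $(z_0')^2=1+4bz_0$. Hence $z'(\kappa_d)/z'(\kappa_0)\to\rho^{-1/2}$. Both $\kappa_d$ and $\kappa_0$ tend to zero, so the other factors in (8) have ratio tending to $1$. ∎

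When $\Gamma=g\Sigma$, this ratio does not depend on $g$, while $\Delta^2$ is proportional to $g^2/(g+c\gamma)$. Choose $d$ large, then $\gamma$ near $1$, and then $g$ so that $\Delta(\kappa_0)\Delta(\kappa_d)=1$. For any $H$, this makes the limiting trace ratio error arbitrarily small while the ratio trace is arbitrarily close to guessing.

### 5.2. Extension to all invariant classifiers

Call a classifier *invariant* if its decision is unchanged when one nonsingular matrix is applied to all training points and the test point. Fisher's rule is invariant. The trace ratio rule is not.

**Corollary-2.** In the model of Section 4.1, let $\gamma<1$ and $\Gamma=g\Sigma$. Every invariant classifier has error probability at least $\mathcal E_c(\Delta(\kappa_0))-o(1)$. Under (I) or (II) of Lemma-4, the trace ratio is therefore strictly better in the limit than all of them, for every $H$.

**Proof.** Let $\mathbf X$ be the $m\times(N+1)$ matrix of training points and the test point $x$. Given the test label $l$, it is a centered matrix normal with covariance factors $\Sigma$ and $\Omega_l$. Here $\Omega_l$ is the identity plus $g/m$ times the same-class indicator matrix, and its determinant does not depend on $l$.

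An invariant rule depends only on the row space of $\mathbf X$. With respect to the uniform law, that row space has density [5]

$$(\det\Omega_l)^{-m/2}\big[\det(\mathbf X\Omega_l^{-1}\mathbf X^T)/\det(\mathbf X\mathbf X^T)\big]^{-(N+1)/2}.$$

So the best invariant rule minimizes $\det(\mathbf X\Omega_l^{-1}\mathbf X^T)$.

Let $\bar X=[\bar x_1,\dots,\bar x_c]$, $\nu=gN/(cm+gN)$, and $T=NS_w+(1-\nu)(N/c)\bar X\bar X^T$. Block inversion gives

$$\mathbf X\Omega_l^{-1}\mathbf X^T=T+b\,(x-\nu\bar x_l)(x-\nu\bar x_l)^T,$$

with $b>0$ independent of $l$. The rule therefore maximizes $\bar x_l^TT^{-1}x-\tfrac\nu2\bar x_l^TT^{-1}\bar x_l$.

As in (7), $\bar X^TS^{-1}\bar X$ tends to a multiple of $I$. By the Woodbury identity, $NT^{-1}\bar X$ is a positive multiple of $S^{-1}\bar X$ up to $o_P(1)$. The limiting scores are then those of the ratio trace in Theorem-3. ∎

### 5.3. Discussion

**Relationship with work on the trace ratio.** The papers [10][15][22] solve (1), whereas we analyze how its solution predicts. Ferrandi et al. [8] compare the two methods numerically, using a nearest-centroid rule, and bound the effect of contamination. Ahn et al. [1] study trace ratio discrimination in high dimension with small samples. The preference of the trace ratio for directions of low variance has been noticed before and treated as a defect [23]. Our results show that these directions also supply its regularization. We know of no earlier consistency theorem or exact error formula for the unregularized problem with $d\ge c$.

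**Relationship with regularized discriminant analysis.** Limiting errors for an explicit ridge are known [7][21]. Formula (8) is a multiclass form of them, and we claim no novelty for it. What is new is, first, the identification of the ridge that (1) selects, and second, the spectrum-free comparison in Lemma-4 with its exact range. Corollary-2 parallels the observation of James and Stein [12] that the best fully invariant procedure can be beaten everywhere.

**Relationship with implicit regularization.** Directions of low variance are known to act as a ridge in minimum-norm interpolation [4][13]. That effect is the parameter $\kappa_0$, which the ratio trace already has. The trace ratio adds a further ridge, controlled by $d$. Kernel canonical correlation analysis is consistent with an explicit, slowly vanishing ridge [9], while kernel interpolation can be inconsistent [16]. Theorem-1 needs no explicit ridge and no assumption on the decay of the spectrum. Its two conditions are those of Stone's theorem for $k$ nearest neighbors [20].

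**What is not proven.** The face experiments in [22] use one nearest neighbor, few images per class, and also graphs other than the LDA graph. Our theorems do not cover these choices. With a nonsingular Gram matrix, Theorem-1 takes $d$ close to $N$, although only one effective feature results. For $d>2(c-1)$, Theorem-4 bounds the window from both sides without determining it.

## 6. Conclusion

The surplus dimensions of a trace ratio solution act as a ridge equal, roughly, to the sum of the smallest scatter eigenvalues divided by $c-1$. With a bounded dense kernel and a suitable target dimension, this makes the two-class method consistent for every distribution, while the unregularized ratio trace can fail. For aligned Gaussian models with $c\le d\le2(c-1)$, it gives a strict nearest-centroid advantage for every noise spectrum exactly in the window (13).
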